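# A Coupling Proof of the PAC Bound for Real-Time Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that divides one resource among non-preemptable tasks has to learn how long those tasks run before it can schedule them well. Glaubius, Tidwell, Gill, and Smart showed that polynomially many observations determine the optimal values of this problem uniformly, although its states are infinite in number and its costs are unbounded. We give a shorter proof of their theorem. We run the true and estimated systems side by side, with the same dispatch decisions and the same random numbers, and add up the difference in cost. No regularity estimate for the value function and no contraction argument is needed. The proof also lowers the sample bound by a factor of $16W$, where $W$ is the worst-case execution time.

## 1 Introduction

When several tasks share an actuator, a scheduler can balance them by keeping each near a prescribed share of the actuator's time. A job cannot be interrupted and its duration is random, so good decisions depend on distributions that are usually known only through observation. How many observations are enough?

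Glaubius et al. (2010, Theorem 1) answered this question for $n$ tasks with durations at most $W$ and discount factor $\gamma$. If the tasks are sampled equally often, then

$$m \geq \left(\frac{32W^3 n}{\varepsilon^2(1-\gamma)^4}\right)\log\left(\frac{2Wn}{\delta}\right) \tag{1}$$

observations give every optimal state-action value to within $\varepsilon$, with probability at least $1-\delta$. Their proof uses four lemmas and an imported bound on learning a distribution in $L_1$. It iterates the Bellman equation twice, once to show that the value function is Lipschitz and once to propagate the model error.

In this paper we compare trajectories instead of value functions. One system follows its optimal policy, and the other copies its decisions. If the two models are close, their job durations can be drawn so as to be close on average, and the states drift apart at most linearly. Discounting this drift gives the theorem. The only concentration result required is Hoeffding's inequality for coin flips.

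## 2 Background

### 2.1 System Model

We use the model of Glaubius et al. (2010). Tasks $T_1,\ldots,T_n$ take turns on one resource, and each always has a job ready. A job of $T_i$ holds the resource for a duration drawn from a distribution $P(\cdot|i)$ on $\{1,\ldots,W\}$, independently of all other jobs. The target shares form a nonnegative vector $\mathbf u$ with $\sum_i u_i=1$.

### 2.2 MDP Formulation

A state $\mathbf x\in\mathbb N^n$ of the Markov decision process (MDP) records the time each task has used. Running $T_i$ for $t$ quanta moves $\mathbf x$ to $\mathbf x+t\Delta_i$, where $\Delta_i$ is the $i$th unit vector. With $\tau(\mathbf x)=\sum_i x_i$, the cost of entering $\mathbf x$ is $C(\mathbf x)=\|\mathbf x-\tau(\mathbf x)\mathbf u\|_1$. By the triangle inequality,

$$|C(\mathbf x)-C(\mathbf y)|\le \|\mathbf x-\mathbf y\|_1+|\tau(\mathbf x)-\tau(\mathbf y)|\le 2\|\mathbf x-\mathbf y\|_1. \tag{2}$$

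A *run* of $P$ from $(\mathbf x,i)$ is a random trajectory

$$\mathbf x_k=\mathbf x_{k-1}+t_k\Delta_{i_k},\qquad \mathbf x_0=\mathbf x,\quad i_1=i,$$

in which $t_k$ has distribution $P(\cdot|i_k)$, given $i_k$ and all earlier tasks and durations. Runs are exactly the trajectories of policies that may use history and randomization. For $\gamma\in(0,1)$, the optimal values are

$$Q(\mathbf x,i)=\sup_{\text{runs from }(\mathbf x,i)}\Big(-\sum_{k\ge1}\gamma^{k-1}\,\mathbf E\,C(\mathbf x_k)\Big),\qquad V(\mathbf x)=\max_i Q(\mathbf x,i). \tag{3}$$

The series converge because $0\le C(\mathbf x_k)\le C(\mathbf x)+2kW$.

This is the textbook definition, and it gives the same $Q$ that Glaubius et al. use. Indeed, in any discounted MDP with countably many states, finitely many actions, and nonnegative costs, the optimal values satisfy the Bellman equation and are attained by every greedy stationary policy (Strauch, 1966; Puterman, 1994). Here that equation reads

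$$Q(\mathbf x,i)=\sum_{t=1}^W P(t|i)\,[\gamma V(\mathbf x+t\Delta_i)-C(\mathbf x+t\Delta_i)]. \tag{4}$$

### 2.3 Related Work

Bounds on value error in terms of model error are called *simulation lemmas*, after Kearns and Singh (2002). On infinite state spaces they are usually derived from regularity of the value function (Müller, 1997; Hinderer, 2005; Gordienko et al., 2008). Bozkurt et al. (2024) treat unbounded costs through weighted norms. Zhou et al. (2024) give Wasserstein bounds and sample complexities for an estimated noise distribution, with bounded costs.

These methods yield the shortest earlier route to (1) that we know, and can also be used to improve its dependence on $W$. They retain the three central steps of the original proof:

1. Show by iteration that $V$ is Lipschitz.
2. Bound the one-step model error on Lipschitz functions.
3. Propagate that error by contraction, with a separate argument to accommodate unbounded values.

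We replace all three with one construction.

The ideas behind that construction are established. Asadi et al. (2018) sum a discounted multi-step Wasserstein error for processes with a single action, and Lobel and Parr (2024) track the drift in distribution under a fixed policy. Driving an MDP with shared uniform variables is the method of *common random numbers*, used for policy search by Ng and Jordan (2000).

Closest to our argument is the comparison of multistage stochastic programs by *nested distance* (Pflug and Pichler, 2012), which transfers decisions from one model to another through a coupling. Backhoff et al. (2017) relate that distance to stepwise quantile couplings like the one below. We invoke none of these results. Our contribution is to observe that, for scheduling, the transfer can be written out in a few lines and proves the PAC bound directly.

## 3 Online Learning Results

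Under *balanced exploration*, the learner observes $m/n$ jobs of each task. Let $P_m(\cdot|i)$ be the empirical distribution of the durations of $T_i$, and let $Q_m$ and $V_m$ be the optimal values for $P_m$. We measure model accuracy through the tail probabilities

$$G(s|i)=\sum_{t\ge s}P(t|i),\qquad G_m(s|i)=\sum_{t\ge s}P_m(t|i),\qquad s=1,\ldots,W.$$

### 3.1 Analytical PAC Bound

We begin with a simulation lemma, whose proof is in the appendix.

**Lemma 1.** *If $|G_m(s|i)-G(s|i)|\le\alpha$ for all $s$ and $i$, then*

$$\|Q_m-Q\|_\infty\le\frac{2W\alpha}{(1-\gamma)^2}.$$

The main theorem follows by estimating these $Wn$ probabilities.

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$. Balanced exploration with*

$$m\ge\left(\frac{2W^2n}{\varepsilon^2(1-\gamma)^4}\right)\log\left(\frac{2Wn}{\delta}\right) \tag{5}$$

*observations gives $\|Q_m-Q\|_\infty\le\varepsilon$ with probability at least $1-\delta$. In particular, this holds whenever $m$ satisfies (1).*

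*Proof.* Set $\alpha=\varepsilon(1-\gamma)^2/(2W)$. Hoeffding's (1963) inequality states that an average of $N$ independent indicators differs from its mean by more than $\alpha$ with probability at most $2e^{-2N\alpha^2}$. Each $G_m(s|i)$ is such an average, with $N=m/n$ and mean $G(s|i)$. The hypothesis of Lemma 1 therefore fails with probability at most $2Wn\,e^{-2m\alpha^2/n}$, which is at most $\delta$ by (5). When the hypothesis holds, $\|Q_m-Q\|_\infty\le\varepsilon$. $\square$

Together with the appendix, this is the whole proof. The rest of this section records a consequence for learned policies and checks the order of the bound.

**Corollary 1.** *Let $\pi_m$ be greedy for $Q_m$, and let $V^{\pi_m}$ be its value in the true system. Under the hypotheses of Theorem 1, with probability at least $1-\delta$, we have $V^{\pi_m}\ge V-2\varepsilon$ at every state.*

*Proof.* We use the standard policy evaluation argument (cf. Bozkurt et al., 2024), on the event that the hypothesis of Lemma 1 holds with the $\alpha$ above. Translating a run to a new starting state and applying (2) shows that $V_m$ is $2/(1-\gamma)$-Lipschitz in $\|\cdot\|_1$. Hence so is $\gamma V_m-C$.

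The appendix couples true and estimated durations with mean absolute difference at most $W\alpha$. Replacing $P_m$ by $P$ in the Bellman equation for $Q_m$ thus changes its right side by at most $2W\alpha/(1-\gamma)=(1-\gamma)\varepsilon$. Along the true trajectory of $\pi_m$, this gives

$$\mathbf E\,V_m(\mathbf x_{k-1})\le \mathbf E[\gamma V_m(\mathbf x_k)-C(\mathbf x_k)]+(1-\gamma)\varepsilon.$$

Multiply by $\gamma^{k-1}$ and sum over $k$. Since $V_m(\mathbf x_k)=O(k)$, the sum telescopes to $V_m\le V^{\pi_m}+\varepsilon$. Lemma 1 gives $V\le V_m+\varepsilon$. $\square$

Four times the sample size in (5) therefore yields an $\varepsilon$-optimal policy. Corollary 1 of Glaubius et al. asks for $4\gamma^2/(1-\gamma)^2$ times the size in (1), so ours implies theirs whenever $16W\gamma^2\ge(1-\gamma)^2$, and in particular for all $\gamma\ge1/5$.

Some restriction on $\gamma$ is necessary in their corollary, whose threshold vanishes as $\gamma\to0$. Take two tasks with equal shares, one lasting 2 quanta and the other lasting 1 or 5 with equal probability. For small $\gamma$, after one observation of each, the learner chooses the second task at the origin with probability $1/2$. The resulting loss tends to 1 as $\gamma\to0$. This issue does not affect their main theorem.

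### 3.2 Tightness of the Bound

Up to the logarithm, (5) has the right dependence on $W$, $\varepsilon$, and $1-\gamma$ for the estimator $Q_m$. Take two tasks with equal shares, so that $C(\mathbf x)=|x_1-x_2|$. Let $\mu$ and $\mu_m$ be the true and empirical mean durations of $T_1$.

Start from $(0,M)$. For $k\le M/W$, every run has $\mathbf E\,C(\mathbf x_k)\ge M-k\mu$, with equality if it always dispatches $T_1$. For larger $k$, both $C(\mathbf x_k)$ and $|M-k\mu|$ are at most $2kW$, so their discounted sums over these $k$ vanish as $M\to\infty$. Thus

$$Q((0,M),1)+\frac{M}{1-\gamma}\longrightarrow\frac{\mu}{(1-\gamma)^2}.$$

The same holds for $Q_m$ and $\mu_m$, so $\|Q_m-Q\|_\infty\ge|\mu_m-\mu|/(1-\gamma)^2$.

Now let $T_1$ last 1 or $W\ge2$ quanta with equal probability. Then $\mu_m-\mu=(W-1)Z/\sqrt{2m}$, where $Z$ is a normalized sum of independent signs, with $\mathbf EZ^2=1$ and $\mathbf EZ^4\le3$. The Paley–Zygmund inequality gives $\mathbf P\{Z^2>1/4\}\ge(3/4)^2/3=3/16$. The error therefore exceeds $\varepsilon$ with probability at least $3/16$ whenever

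$$m\le\frac{(W-1)^2}{8\varepsilon^2(1-\gamma)^4}.$$

## 4 Conclusions

The PAC bound of Glaubius et al. follows from letting one system copy the other's decisions. The infinite state space causes no difficulty because, under common decisions, the gap between the systems is a sum of duration errors. Unbounded costs cause none because only differences of costs are estimated.

We have treated balanced exploration only. The experiments of Glaubius et al. suggest that a purely exploitive scheduler learns with fewer mistakes, and the argument here does not explain that observation.

## Appendix: Proof of Lemma 1

Fix the model $P_m$, a pair $(\mathbf x,i)$, and an optimal policy $\pi$ for $P$. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. Start two trajectories at $\mathbf x_0=\mathbf y_0=\mathbf x$. At epoch $k$ both dispatch the same task, namely $i_1=i$ and then $i_k=\pi(\mathbf x_{k-1})$. Their durations are

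$$t_k=\sum_{s=1}^W\mathbf I\{U_k\le G(s|i_k)\},\qquad t'_k=\sum_{s=1}^W\mathbf I\{U_k\le G_m(s|i_k)\}, \tag{6}$$

where $\mathbf I$ denotes an indicator. Set $\mathbf x_k=\mathbf x_{k-1}+t_k\Delta_{i_k}$ and $\mathbf y_k=\mathbf y_{k-1}+t'_k\Delta_{i_k}$.

The variables $U_1,\ldots,U_{k-1}$ determine $i_k$ and all earlier tasks and durations, and $U_k$ is independent of them. Since tails are nonincreasing, $t_k\ge s$ exactly when $U_k\le G(s|i_k)$. Given the past, $t_k$ thus has distribution $P(\cdot|i_k)$, and likewise $t'_k$ has distribution $P_m(\cdot|i_k)$. So $(\mathbf x_k)$ is a run of $P$ with value $Q(\mathbf x,i)$, while $(\mathbf y_k)$ is a run of $P_m$ and has value at most $Q_m(\mathbf x,i)$ by (3).

Each of the $W$ pairs of indicators in (6) disagrees with probability at most $\alpha$. Hence $\mathbf E|t_k-t'_k|\le W\alpha$, and so $\mathbf E\|\mathbf x_k-\mathbf y_k\|_1\le kW\alpha$. By (2),

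$$Q(\mathbf x,i)-Q_m(\mathbf x,i)\le\sum_{k\ge1}\gamma^{k-1}\,\mathbf E[C(\mathbf y_k)-C(\mathbf x_k)]\le2W\alpha\sum_{k\ge1}k\gamma^{k-1}=\frac{2W\alpha}{(1-\gamma)^2}.$$

Exchanging the roles of $P$ and $P_m$ gives the same bound on $Q_m(\mathbf x,i)-Q(\mathbf x,i)$. $\square$
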